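# Polynomial and non-polynomial rates of asymptotic regularity for projection schemes in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study iterations built from metric projections onto arbitrary closed convex sets in Hilbert space and from linear combinations with fixed coefficients. Suppose that such a scheme is nonexpansive and evaluates each projection once, never at the constant $0$. We show that it is asymptotically regular for all convex sets as soon as it is so for affine subspaces of one Euclidean space, and that it then has a polynomial rate. Outside this class polynomial rates fail. We construct a nonexpansive scheme, evaluating each projection at most three times, whose optimal rate is $\exp(\Theta(\varepsilon^{-2}))$. For norm-nonincreasing schemes with Lipschitz constant arbitrarily close to $1$, the optimal rate can exceed any prescribed computable function.

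**Keywords:** Convex feasibility problems, asymptotic regularity, polynomial rates, proof mining.

**Mathematics Subject Classification (2010):** 47H09, 47H05, 03F10, 03D35

## 1 Introduction

Let $C_1,\dots,C_N$ be nonempty closed convex subsets of a real Hilbert space $H$, possibly without a common point. By a theorem of Bauschke [2], $T=P_{C_N}\circ\dots\circ P_{C_1}$ is asymptotically regular:
$$\|T^{n+1}x-T^nx\|\to0\quad\text{for all }x\in H.$$
Kohlenbach [13] extracted from the proof a rate which is polynomial in $1/\varepsilon$, $N$, a bound $b\ge\|x\|$ and a bound $K$ on the distances of the sets from the origin. The theorem was extended to firmly nonexpansive and averaged mappings with approximate fixed points in [3, 4]. Rates for these and some further classes are given in [13, 20, 21].

The logical metatheorems behind [13] (see [12]) predict that an effective rate depending only on these data can be extracted. They do not predict a polynomial. The polynomial has been cited [21] as an instance of 'proof-theoretic tameness' [14], the observation that the bounds hidden in ordinary analysis tend to be far simpler than the strength of the proofs suggests.

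In this paper we ask whether the polynomial is forced by the form of Bauschke's statement. Call a *scheme* any mapping $T:H^d\to H^d$ written with projections and fixed linear combinations. Call it asymptotically regular if it is so for all $H$ and all nonempty closed convex sets. We obtain three results.

- Let the scheme be nonexpansive and evaluate each projection once, never at the constant $0$. Then it is asymptotically regular iff it is so for affine subspaces of $\mathbb R^{2(d+N)}$. In that case there are $\Gamma,\kappa>0$, depending only on the scheme, with
$$\|T^{n+1}z-T^nz\|\le\Gamma\,(b+K)\,n^{-\kappa}.$$
No fixed point is assumed, and $T$ need not be strongly nonexpansive (Theorem 2.5).
- There is a nonexpansive scheme, evaluating each projection at most three times, whose worst displacement at step $n$ has exact order $b/\sqrt{\log n}$ (Theorem 2.9).
- For every computable $f$ and every $\varepsilon_0>0$ there is a $(1+\varepsilon_0)$-Lipschitz, norm-nonincreasing scheme which is asymptotically regular with a computable rate $\varphi(\varepsilon,b,K)$, while every such rate satisfies $\varphi(1/m,1,1)>f(m)$ for large $m$ (Corollary 2.14).

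So a polynomial rate in Bauschke's theorem can be predicted from the shape of the iteration, whichever proof is used. For general schemes no computable bound can be predicted, although all coefficients are rational constants. The schemes in the last two results are constructed for this purpose and are not practical algorithms. The exponent $\kappa$ in the first is not claimed to be optimal.

For linear operators, the connection between asymptotic regularity and the spectrum on the unit circle goes back to Katznelson and Tzafriri [10]; see [1] for products of linear projections. Lemma 2.2 is a duality argument of the kind used in [19]. The last step in Theorem 2.5 is the argument of Bruck and Reich [7], in the quantitative form of [13]. Non-convergent orbits are built from Gram matrices in [8, 11], and Lemma 2.8 develops this idea. The logarithm in Theorem 2.9 is that of Landau's coefficient problem [15]; a related logarithm occurs for Gauss–Seidel iterations [18]. Computing by convolutions of sets of integers is an idea of Jeż and Okhotin [9].

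Negative results of a different kind are known when a computation is coded into a particular nonexpansive operator [17], or into a system with a fixed saturation nonlinearity [5]. Here the space and the sets are universally quantified, and a uniform rate exists. Its size is determined by the finitely many coefficients alone.

**Notations:** $H^d$ carries the induced inner product. $\Gamma$ denotes positive constants which depend only on the scheme at hand and may change from line to line. We use freely that $p=P_Cx$ iff $p\in C$ and $\langle x-p,y-p\rangle\le0$ for all $y\in C$, and that $P_C$ and $I-P_C$ are firmly nonexpansive.

## 2 Main results

**Definition 2.1.** *A scheme in $N$ sets maps $z=(z^1,\dots,z^d)\in H^d$ to $Tz$ by finitely many calls $i=1,\dots,M$:*
$$x_i:=\text{a fixed linear combination of }z^1,\dots,z^d,p_1,\dots,p_{i-1},\qquad p_i:=P_{C_{\iota(i)}}x_i,$$
$$Tz:=Az+Bp .$$
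*Here $A,B$ are fixed real matrices. The scheme is*

- *rational if all coefficients are rational;*
- *nonexpansive if $T$ is nonexpansive for all $H$ and all nonempty closed convex $C_1,\dots,C_N$;*
- *read-once if $M=N$, $\iota(i)=i$, and no $x_i$ has only zero coefficients.*

*A $(b,K)$-instance consists of $H$, closed convex sets each containing a point of norm $\le K$, and $z_0$ with $\|z_0\|\le b$. We put $z_n:=T^nz_0$. A rate of asymptotic regularity is a function $\varphi$ such that in every $(b,K)$-instance*
$$\forall\varepsilon>0\ \forall n\ge\varphi(\varepsilon,b,K)\ \ (\|z_{n+1}-z_n\|\le\varepsilon).$$

Multiplying $z_0$ and all sets by $t>0$ multiplies the orbit by $t$.

We begin with a read-once nonexpansive scheme. Calls whose value occurs neither in the output nor in a later argument can be deleted, and we assume that none is left. For an arbitrary $w=(z,p)\in H^{d+N}$, not necessarily produced by projections, let $x_i$ be the prescribed combinations and put $q_i:=x_i-p_i$.

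**Lemma 2.2.** *There are $\mu_1,\dots,\mu_N>0$ such that for all $H$ and all $w\in H^{d+N}$*
$$G(w):=\|z\|^2-\|Az+Bp\|^2-\sum_i\mu_i\langle p_i,q_i\rangle\ge0 .$$

**Proof:** Suppose that all $\langle p_i,q_i\rangle\ge0$. The segments $C_i:=[0,p_i]$ give $T0=0$ and $Tz=Az+Bp$, so $\|Az+Bp\|\le\|z\|$. The vectors
$$\big(\|z\|^2-\|Az+Bp\|^2,\langle p_1,q_1\rangle,\dots,\langle p_N,q_N\rangle\big)$$
form a convex cone (take orthogonal sums). As just seen, this cone misses $(-\infty,0)\times(0,\infty)^N$. Separation gives $\mu_0,\dots,\mu_N\ge0$, not all zero, with
$$\mu_0(\|z\|^2-\|Az+Bp\|^2)\ge\sum_i\mu_i\langle p_i,q_i\rangle\quad\text{for all }w.$$

Choose $z^1,\dots,z^d$ orthonormal and, recursively, $p_i:=x_i/2+u_i$. Here $u_i$ is orthogonal to all earlier vectors and $0<\|u_i\|<\|x_i\|/2$. This is possible because $x_i$ is a nontrivial combination of independent vectors. Then all $\langle p_i,q_i\rangle>0$. Hence $\mu_0>0$, and we may take $\mu_0=1$.

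Consider $G$ as a positive semidefinite form in scalar variables. Its diagonal entry at $p_i$ is $\mu_i-|B_i|^2$, where $B_i$ is the $i$-th column of $B$. If $\mu_i=0$, then $B_i=0$ and the whole row of $p_i$ vanishes. So $\mu_ja_{ji}=0$ for $j>i$, where $a_{ji}$ is the coefficient of $p_i$ in $x_j$. If $i$ is the largest index with $\mu_i=0$, then call $i$ could have been deleted, a contradiction. □

For $w$ with entries in a complex Hilbert space and $|\omega|=1$, put
$$\Phi(\omega,w):=\|\omega z-Az-Bp\|^2+\sum_i|\langle p_i,q_i\rangle|,\qquad \Psi(\omega,w):=|\omega-1|^2\|z\|^2+\sum_i\|q_i\|^2 .$$
The decisive condition is
$$(+)\qquad \Phi(\omega,w)=0\ \Longrightarrow\ \Psi(\omega,w)=0 .$$

Both functions are continuous and semialgebraic in $\omega$ and the Gram matrix of $w$, and the Gram matrices with $\|w\|=1$ form a compact semialgebraic set. The Łojasiewicz inequality [6, Corollary 2.6.7] states that, for continuous semialgebraic functions on such a set, $\Phi^{-1}(0)\subseteq\Psi^{-1}(0)$ implies $|\Psi|^l\le c|\Phi|$ for some integer $l\geq1$ and some $c$. By homogeneity, $(+)$ therefore yields $\theta\in(0,1]$ with
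$$\Psi(\omega,w)\le\Gamma\,\Phi(\omega,w)^\theta\,\|w\|^{2-2\theta}.\tag{1}$$

In the next two lemmas we assume $(+)$ and consider a $(b,K)$-instance with $b+K=1$. Let $w_n=(z_n,p_n)$ be the run of the scheme at $z_n$, and put $y_n:=z_{n+1}-z_n$. The norms $\|y_n\|$ are nonincreasing and bounded by $\Gamma$. Moreover,
$$\|w_n\|\le\Gamma(1+\|z_n\|),\qquad \|w_{n+1}-w_n\|\le\Gamma .$$

**Lemma 2.3.** *$\|z_{n+m}-z_n\|\le\Gamma m^{1-\theta/4}$ for all $n\ge0$ and $m\ge1$.*

**Proof:** Put $\rho_n:=1+\|z_n\|$, so that $\rho_n\le\Gamma(n+1)$. Take $c_i\in C_i$ with $\|c_i\|\le1$. Then
$$\langle p_{i,n},q_{i,n}\rangle\ge\langle c_i,q_{i,n}\rangle\ge-\|q_{i,n}\|\ge-\Gamma\rho_n.$$
Lemma 2.2, applied to $w_n$, gives
$$\sum_i\mu_i\langle p_{i,n},q_{i,n}\rangle\le\|z_n\|^2-\|z_{n+1}\|^2\le\Gamma\rho_n.$$
Together these show $\Phi(1,w_n)\le\Gamma\rho_n$. By (1), $\|q_{i,n}\|\le\Gamma\rho_n^{1-\theta/2}$. Inserting this in the two displayed inequalities, we get
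$$\|z_{n+1}\|^2\le\|z_n\|^2+\Gamma(n+1)^{1-\theta/2}.$$
Hence $\|z_m\|\le\Gamma m^{1-\theta/4}$. Finally, $\|z_{n+m}-z_n\|\le\|z_m-z_0\|$. □

**Lemma 2.4.** *For every integer $L\ge2$ there is $s\le L^4-L$ with*
$$\sum_{k=0}^{L-2}\|y_{s+k+1}-y_{s+k}\|^2\le\Gamma L^{1-\theta}.$$

**Proof:** Put $e(n,m):=\|z_n-z_m\|^2-\|z_{n+1}-z_{m+1}\|^2\ge0$. Telescoping gives
$$\sum_{n\ge0}\sum_{k=1}^Le(n,n+k)\le\sum_{k=1}^L\|z_0-z_k\|^2\le\Gamma L^3.$$
So some $s\in\{0,L,\dots,(L^3-1)L\}$ satisfies $\sum_{s\le n<m\le s+L}e(n,m)\le\Gamma$.

Put $h_i(n,m):=\langle q_{i,n},p_{i,n}-p_{i,m}\rangle\ge0$. Lemma 2.2, applied to $w_n-w_m$, gives
$$\sum_i\mu_i\big(h_i(n,m)+h_i(m,n)\big)\le e(n,m).$$
The inner product $\langle q_{i,n+1}-q_{i,n},\,p_{i,m+1}-p_{i,m}\rangle$ equals
$$h_i(n+1,m)-h_i(n+1,m+1)-h_i(n,m)+h_i(n,m+1).$$
Hence the absolute values of these inner products, summed over $s\le n,m<s+L$, total at most $\Gamma$.

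In the complexification of $H$ let
$$W(\omega)=(Y(\omega),\Pi(\omega)):=\sum_{k=0}^{L-1}\omega^{-k}(w_{s+k+1}-w_{s+k}).$$
By the estimate just proved, the inner products occurring in $\Phi(\omega,W(\omega))$ are bounded by $\Gamma$. Since $y_{n+1}=Ay_n+B(p_{n+1}-p_n)$, we also have
$$\omega Y-AY-B\Pi=\omega y_s-\omega^{1-L}y_{s+L}.$$
Thus $\Phi(\omega,W(\omega))\le\Gamma$ for all $\omega$. Integrate (1) over the unit circle. By the Jensen inequality and the Parseval identity,
$$\int|\omega-1|^2\|Y\|^2\le\Gamma\Big(\int\|W\|^2\Big)^{1-\theta}\le\Gamma L^{1-\theta}.$$
By the Parseval identity again, the left side dominates the sum in the lemma. □

**Theorem 2.5.** *For a read-once nonexpansive scheme the following are equivalent.*

1. *The scheme is asymptotically regular.*
2. *It is asymptotically regular whenever the $C_i$ are affine subspaces of $\mathbb R^{2(d+N)}$.*
3. *Condition $(+)$ holds.*
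4. *There are $\Gamma,\kappa>0$ such that in every $(b,K)$-instance*
$$\forall n\ge1\ \big(\|z_{n+1}-z_n\|\le\Gamma(b+K)n^{-\kappa}\big).$$

*For rational schemes of this kind the conditions are decidable.*

**Proof:** The implications 4 ⇒ 1 ⇒ 2 are trivial.

3 ⇒ 4. By scaling let $b+K=1$. For $L\ge2$ put $m:=\lfloor L^{\theta/4}\rfloor\le L-1$. The sum in Lemma 2.4 contains at least $L/(4m)$ disjoint blocks of $m$ consecutive terms. One of these blocks, starting at some $n\le L^4$, has sum at most $\Gamma mL^{-\theta}$. By the Cauchy–Schwarz inequality, $\|y_{n+j}-y_n\|\le\Gamma mL^{-\theta/2}$ for $j\le m$. With Lemma 2.3,
$$\|y_{L^4}\|\le\|y_n\|\le\frac{\|z_{n+m}-z_n\|}{m}+\Gamma mL^{-\theta/2}\le\Gamma L^{-\theta^2/16}.$$
As $\|y_n\|$ is nonincreasing, 4 holds with $\kappa=\theta^2/64$.

2 ⇒ 3. Let $\Phi(\omega,w)=0<\Psi(\omega,w)$. We may take the entries of $w$ in $\mathbb C^{d+N}=\mathbb R^{2(d+N)}$. For the subspaces $V_i:=\mathbb Cp_i$ the run at $z$ is $w$, the mapping $T$ is complex linear, and $Tz=\omega z$. If $\omega z\ne z$, this contradicts 2.

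Otherwise $Az+Bp=z$ and $q_j\ne0$ for some $j$. With the real inner product we have $G(w)=0$. Since $G\ge0$, the associated bilinear form satisfies $G(w,w')=0$ for all $w'$. Take $C_j:=V_j+q_j$ and $C_i:=V_i$ for $i\ne j$, and let $w'$ be the run for these sets at an arbitrary $z'$. Then $q_i,q_i'\perp V_i$ for all $i$, so $G(w,w')=0$ reads
$$\langle z,z'-Tz'\rangle=\tfrac12\sum_i\mu_i\big(\langle p_i,q_i'\rangle+\langle p_i',q_i\rangle\big)=\tfrac12\mu_j\|q_j\|^2>0.$$
This again contradicts 2.

Finally, $(+)$ is a first-order statement over the reals, so it is decidable by Tarski's theorem (see [6]). □

**Remark 2.6.**

1. For $P_{C_N}\circ\dots\circ P_{C_1}$, the equation $\Phi=0$ gives $\|z\|^2=\|\omega z\|^2+\sum_i\|q_i\|^2$. Hence all $q_i=0$ and $\omega z=z$. This one line yields Bauschke's theorem with a polynomial rate for each $N$.

2. Other inner product norms given by a positive definite $d\times d$ matrix are covered by a change of variables. For example, the iteration
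$$u_{n+1}=P_{C_N}\cdots P_{C_1}\big((u_n+u_{n-2})/2\big)$$
is nonexpansive on the triples $(u_{n-2},u_{n-1},u_n)$ with weights $\frac12,\frac12,1$. If $\Phi=0$, then all $q_i=0$, the first and third entries agree, and $\omega z=z$. So the iteration has a polynomial rate. It is not strongly nonexpansive: if all $C_i=H$, it maps $(0,u,0)$ to $(u,0,0)$.

We now turn to schemes which use a set more than once. Different calls of the same projection are related by monotonicity, and this allows a scheme to test inequalities between its own past and future.

**Definition 2.7.** *Let $z=(z^1,\dots,z^d)$ be variables. A form is a rational linear combination of the symbols $z^a$ and $Uz^a$. A covariance system is a finite list of constraints on forms of the following types, with at most one of type (III):*

- *(I) $\sum_{i=1}^r\langle U^kp_i,q_i\rangle\le0$ for all $k\in\mathbb Z$;*
- *(II) $\sum_{i=1}^r\langle p_i,q_i\rangle\le0$;*
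- *(III) $\langle U^kp,q\rangle\le\langle p,v\rangle$ for all $k\in\mathbb Z$, and $0\le\langle p,v\rangle$.*

*A $\delta$-solution consists of a real Hilbert space, an orthogonal operator $U$, and vectors $z^a$ and $v=Uv$ which satisfy all inequalities with $\delta$ added on the right. A solution is a $0$-solution.*

*For $L\le\infty$, an $L$-model satisfies the inequalities exactly for $|k|\le L$. Its space must be a finite orthogonal sum of copies of $\ell^2(\mathbb Z)$, on which $U$ is the shift, and of $\mathbb R$, on which $U$ is the identity.*

Scalar equations are pairs of inequalities. A vector equation $p=0$ is the constraint $\langle U^kp,p\rangle\le0$. We call $\xi$ *white* if $\langle U^k\xi,\xi\rangle=0$ for all $k\ne0$.

**Lemma 2.8.** *From a covariance system and a rational $\varepsilon_0>0$ one can compute a rational scheme $T$ which calls each set at most three times and has the following properties. We write $Z_n:=T^nZ_0$.*

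1. *$\|TZ\|\le\|Z\|$, and $T$ is $(1+\varepsilon_0)$-Lipschitz. If there is no constraint of type (II), then $T$ is nonexpansive.*

2. *For every $(b,K)$-instance and $n\ge2$ there is a $\delta$-solution with $\delta=\Gamma b(b+K)/\sqrt n$, $\|z\|\le b$, $\|v\|\le K$ and*
$$\|Z_n\|^2\le\Gamma(\|z\|^2+\delta).$$
*If all constraints have type (I), one may take $\delta=\Gamma b^2/\sqrt n$, and*
$$\|Z_{n+1}-Z_n\|^2\le\Gamma(\|Uz-z\|^2+\delta).$$

3. *Every $L$-model gives a $(\Gamma\|z\|,\Gamma\|z\|+\|v\|)$-instance with*
$$\|Z_{n+1}-Z_n\|\ge\|Uz-z\|\quad\text{for all }n\le L.$$
*If all constraints have type (I), all sets of this instance contain $0$.*

**Proof:** *Step 1: preparation.* If type (II) occurs, add a variable $\alpha$ and the constraint $\|\alpha\|^2\le\sum_a\|z^a\|^2$. In a model we take $\alpha$ white with $\|\alpha\|=\|z\|$, in a new summand $\ell^2(\mathbb Z)$.

Next we remove the sums. Let $r$ be their maximal length, and take $r$ copies $z_{[1]},\dots,z_{[r]}$ of all variables, including $\alpha$. For $i\ne l$ and all $a,a',k$ impose
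$$\langle U^kz^a_{[i]},z^{a'}_{[l]}\rangle=0,\qquad \langle U^k(z^a_{[i]}+z^a_{[l]}),\,z^{a'}_{[i]}-z^{a'}_{[l]}\rangle=0 .$$
Replace each sum in (I) by
$$\Big\langle U^k\sum_ip_i(z_{[i]}),\ \sum_iq_i(z_{[i]})\Big\rangle,$$
and likewise in (II) with $k=0$. Impose (III) on the first copy.

In a $\delta$-solution of the new system, different copies are orthogonal at all lags up to $\delta$. They also have the same inner products $\langle U^kz^a,z^{a'}\rangle$ up to $3\delta$. Hence the first copy is a $\Gamma\delta$-solution of the old system. The squared norms of $z$ and of $Uz-z$ for any copy differ from those for the first by at most $\Gamma\delta$. Conversely, the orthogonal sum of $r$ copies of an $L$-model, with $v$ in the first, is an $L$-model of the new system.

We may thus assume that constraint number $j$ involves a single pair of forms $p_j,q_j$. No form of type (II) contains a term $U\alpha_{[i]}$. Fix a rational $\Lambda$ which is at least four times the sum of the absolute coefficients of each form.

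*Step 2: the scheme.* The state is $Z=(x,y)$, with one entry $x^a$ and one entry $y^a$ for each variable. A form is evaluated at $Z$ by reading $z^a$ as $x^a$ and $Uz^a$ as $y^a$. This is a linear map; its adjoint is marked by $*$.

Each constraint $j$ gets its own set, with projection $P$. Put $w:=0$ for type (I) and $w:=2\Lambda\,U\alpha_{[1]}$, evaluated at $Z$, for type (II). For these two types let
$$f_j:=p_j-\big(P(w+p_j)-Pw\big),\qquad g_j:=P(w+q_j)-Pw .$$
For type (III) let $c:=P0$ and
$$f_j:=p_j-\big(P(c+p_j)-c\big),\qquad g_j:=Pq_j-c .$$
For fixed $w$, the vectors $f_j$ and $g_j$ are firmly nonexpansive functions of $p_j$ and $q_j$ respectively, and they vanish at $0$.

Let $\gamma>0$ be rational, such that $\gamma$ times the sum of the squares of all coefficients of all $p_j,q_j$ is at most $1$. Define
$$Z'=(x',y'):=Z-\gamma\sum_j(p_j^*f_j+q_j^*g_j),\qquad TZ:=\big(y',(S_a'S_ax'^a)_a\big).$$
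Each $S_a$ and each $S_a'$ has the form $2(P-P0)-I$ for a further set of its own. These mappings are nonexpansive and fix $0$.

Since $\langle p_j,f_j\rangle\ge\|f_j\|^2$ and $\langle q_j,g_j\rangle\ge\|g_j\|^2$, expanding the square gives
$$\|TZ\|^2\le\|Z'\|^2\le\|Z\|^2-\gamma\sum_j(\|f_j\|^2+\|g_j\|^2).\tag{2}$$
If type (II) is absent, the same computation for differences shows that $T$ is nonexpansive. In general the $f_j,g_j$ are Lipschitz in $Z$, with constants independent of $\gamma$ and of the sets. Taking $\gamma$ small proves 1.

*Step 3: proof of 2.* Give $H^n$ the inner product $\frac1n\sum_{m<n}\langle\cdot_m,\cdot_m\rangle$, and let $U$ be the cyclic left shift. Regard $x^a,y^a,p_j,q_j,f_j,g_j$ as elements of $H^n$ by listing their values at $Z_0,\dots,Z_{n-1}$. By (2),
$$\|f_j\|,\ \|g_j\|,\ \|Z'-Z\|\le\Gamma b/\sqrt n.$$
Also $x_{m+1}=y_m'$. Allowing for the one coordinate which wraps around, we obtain $\|Ux-y\|\le\Gamma b/\sqrt n$.

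Fix $j$ and put $h:=U^kf_j+g_j$. For type (I), the coordinatewise mapping $J=P-P0$ is firmly nonexpansive and commutes with $U$. We have $JU^kp_j=U^k(p_j-f_j)$ and $Jq_j=g_j$. Therefore $\langle U^kp_j-h,\,h-q_j\rangle\ge0$, and
$$\langle U^kp_j,q_j\rangle\le\|h\|(\|p_j\|+\|q_j\|)\le\Gamma b^2/\sqrt n\quad\text{for all }k.$$
For type (II) the same argument applies with $k=0$, using $P(w+\cdot)-Pw$ in each coordinate.

For type (III) let $v$ be the constant sequence $c$, so that $\|v\|\le K$. The entries of $v+U^k(p_j-f_j)$ lie in the set. The characterization of $Pq_j$ and of $P0$ gives
$$\langle q_j-v-g_j,\,U^kp_j-h\rangle\le0,\qquad \langle v,\,p_j-f_j\rangle\ge0 .$$
So (III) holds up to $\Gamma b(b+K)/\sqrt n$. If type (III) is absent, put $v=0$.

Replacing $y$ by $Ux$ changes all these quantities by errors of the same order. Hence $x$ is a $\delta$-solution of the prepared system, and we take its first copy as $z$. Since $\|Z_m\|$ is nonincreasing, $\|Z_n\|^2\le\|x\|^2+\|y\|^2$. In the nonexpansive case the displacements are nonincreasing too, so
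$$\tfrac{n-1}n\|Z_{n+1}-Z_n\|^2\le\|Ux-x\|^2+\|Uy-y\|^2 .$$
Step 1 and the constraint on $\alpha$ now give the estimates in 2.

*Step 4: proof of 3.* Work in the prepared model and put $Z_0:=(z,Uz)$. We choose the sets so that $Z_n=(U^nz,U^{n+1}z)$ for $n\le L+1$.

Let $\varrho$ reverse each $\ell^2(\mathbb Z)$ and fix each $\mathbb R$. Both $\varrho$ and $U^2\varrho$ are orthogonal involutions. Taking their fixed subspaces as the sets for $S_a$ and $S_a'$, we get $S_a'S_a=U^2$. It remains to make $f_j=g_j=0$ at the times $0\le n\le L$. In the hulls below, $m$ ranges over these times.

For type (I) take $\overline{\mathrm{conv}}(\{0\}\cup\{U^mp_j\}_m)$. For type (III) take the translate of this set by $v$. The constraints say that the required projection inequalities hold.

For type (II) put $e_n:=\Lambda U^{n+1}\alpha_{[1]}$, so that $w=2e_n$ at time $n$. Take the set
$$\overline{\mathrm{conv}}\{e_m,\ e_m+U^mp_j\}_m .$$
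The $e_n$ are orthogonal and have a common norm $\rho$. Moreover $e_n\perp U^np_j$ and $\|p_j\|,\|q_j\|\le\rho/4$. We need
$$P(2e_n+s+t)=e_n+s\quad\text{for }(s,t)\in\{(0,0),\ (U^np_j,0),\ (0,U^nq_j)\}.$$
This amounts to
$$\langle e_n+t,\ e_m+s'-e_n-s\rangle\le0\quad\text{for all }m\text{ and }s'\in\{0,U^mp_j\}.$$
For $m=n$ this follows from $e_n\perp U^np_j$ and $\langle p_j,q_j\rangle\le0$. For $m\ne n$ the left side is at most
$$\rho^2\big(-1+\tfrac12+\tfrac14(\sqrt2+\tfrac12)\big)\le0.$$
The bounds on $\|Z_0\|$ and on the distances of the sets from $0$ are immediate. □

**Theorem 2.9.** *There are a rational nonexpansive scheme $T$, calling each set at most three times, and constants $c,\Gamma>0$ such that for all $b>0$, $K\ge0$ and $n\ge2$*
$$\frac{c\,b}{\sqrt{\log n}}\le\sup\|Z_{n+1}-Z_n\|\le\frac{\Gamma\,b}{\sqrt{\log n}},$$
*the supremum being taken over all $(b,K)$-instances. Thus $T$ is asymptotically regular, and its optimal rate is $\exp(\Theta(b^2/\varepsilon^2))$ as $\varepsilon/b\to0$.*

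**Proof:** Take variables $z=(x,y,t)$. Put $\bar x:=x-Ux$, $\bar y:=y-Uy$ and
$$h(k):=\langle U^ky,x\rangle,\qquad \beta(k):=\langle U^ky,\bar x\rangle=h(k)-h(k-1).$$
Apply Lemma 2.8 to the two constraints of type (I)
$$\beta(k)\ge0,\qquad \langle U^k\bar x,\bar x\rangle+\langle U^k\bar y,\bar y\rangle+\langle U^kt,t\rangle\le8\beta(k).\tag{3}$$

*Upper bound.* In a $\delta$-solution with $\|z\|\le b$ we have $h(k)-h(-k)\ge\beta(0)-2k\delta$ for $k\ge1$. The classical estimate $|\sum_{k=1}^L\sin(k\phi)/k|\le2$ and the spectral theorem give $\|\sum_{k=1}^L(U^k-U^{-k})/k\|\le4$. Therefore
$$\beta(0)\sum_{k=1}^L\frac1k\le4b^2+2L\delta .$$
By the second constraint at $k=0$, we have $\|Uz-z\|^2\le4(8\beta(0)+\delta)$. Take $\delta=\Gamma b^2/\sqrt n$ and $L=\lceil n^{1/4}\rceil$, and use Lemma 2.8(2).

*Lower bound.* Let $a_k:=4^{-k}\binom{2k}k$ be the Taylor coefficients of $(1-\zeta)^{-1/2}$. They decrease from $a_0=1$ and satisfy
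$$a_k^2\le\frac1{k+1},\qquad \sum_{l=0}^ka_la_{k-l}=1.$$
In $\ell^2(\mathbb Z)$, with $Ue_k=e_{k+1}$, put
$$x:=\sum_{k=0}^na_ke_k,\qquad y:=\sum_{k=0}^na_ke_{-k}.$$
Then $h(k)=0$ for $k<0$ and $h(k)=1$ for $0\le k\le n$. So $\beta(0)=1$ and $\beta(k)=0$ for $0<|k|\le n$.

The Fourier transforms of $\bar x$ and $\bar y$ have the same modulus $F$, and $F\le\|\bar x\|_{\ell^1}=2$. Let $t$ be the real sequence whose Fourier transform is $\sqrt{8-2F^2}$. Then the left side of the second constraint in (3) equals $8$ for $k=0$ and $0$ otherwise. We have an $n$-model with $\|z\|^2\le\Gamma\log n$ and $\|Uz-z\|\ge\|\bar x\|\ge1$. Lemma 2.8(3) and scaling finish the proof. □

Constraints of type (II) are much more expressive. The inner product $\langle U^ky,x\rangle$ above computed a convolution, and we now use convolutions as the memory of a machine.

By a *machine* we mean a finite control with finitely many counters, all initially $0$. In each step it inspects which counters are equal, changes its control state, and adds $1$ to some of the counters. Some control states are *signalling*. Representing a register by the difference of two counters, such machines simulate register machines [16], and hence all computations.

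**Definition 2.10.** *A convolution automaton consists of a finite set $Q$, a state $s_1\in Q$, a subset $E\subseteq Q$, pairs $(A_i,B_i)$ of subsets of $Q$ for $1\le i\le R$, sets $I(s)\subseteq\{1,\dots,R\}$ for $s\in Q$, and transitions $\tau(s,\beta)\in Q$ for $\beta\in\{0,1\}^{I(s)}$. Its run is given by $\sigma(1):=s_1$ and, for $k\ge2$,*
$$\nu_i(k):=\#\{1\le l<k:\sigma(l)\in A_i,\ \sigma(k-l)\in B_i\},$$
$$\sigma(k):=\tau\big(\sigma(k-1),(\nu_i(k))_{i\in I(\sigma(k-1))}\big).$$
*We require that $\nu_i(k)\le2$ for all $i,k$, and that $\nu_i(k)\le1$ whenever $i\in I(\sigma(k-1))$.*

**Lemma 2.11.** *From a machine one can compute a convolution automaton such that $\sigma(k)\in E$ iff $k=2^{j+2}$ for some $j\ge0$ and the machine is in a signalling state after $j$ steps.*

**Proof:** Put $t_j:=2^{j+2}$. Call $[t_j,t_{j+1})$ stage $j$, and give it the colour $j\bmod2$. Let $r_i(j)\le j$ be the value of counter $i$ after $j$ steps. Stage $j$ will carry the following marks of its colour:

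- a start mark at $t_j$;
- a middle mark at $3t_j/2$;
- for each counter $i$, a token at $t_j+1+r_i(j)<3t_j/2$.

The state $\sigma(k)$ records the marks at $k$, the current colour, and whether the middle mark has been reached. It also records the current control state, the counters increased in the last machine step, the coincidences of tokens seen in this stage, and the tokens to be placed at $k+1$. The positions $k\le6$ are hard-wired.

The pairs $(A_i,B_i)$ are (start, start), (middle, middle) and (start, token $i$), with both marks of the same colour. They are consulted as follows, always in the colour of stage $j$.

- For $3t_j/2<k\le2t_j$, consult (start, start). Every sum other than $t_j+t_j$ which can occur is at most $5t_j/4$. So the count is $1$ for $k=t_{j+1}$ and $0$ otherwise. When it is $1$, the automaton places a start mark and performs the next machine step from the recorded coincidences.
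- For $2t_j<k\le3t_j$, consult the other pairs. The summands lie in the stages $j,j-2,\dots$, and their sum is at most $15t_j/8$ unless both lie in stage $j$. So the count for (middle, middle) is the indicator of $k=3t_{j+1}/2$, where the next middle mark is placed. The count for (start, token $i$) is the indicator of $k=t_{j+1}+1+r_i(j)$. Token $i$ is placed at $k+1$ if counter $i$ has been increased, and at $k$ otherwise.

The state $\sigma(k-1)$ determines which case applies. By induction on $k$, the run carries exactly the intended marks.

In any decomposition of $k$, one summand lies in $[k/2,k)$. This interval meets at most one stage of each colour, and a stage has one mark of each kind. Hence $\nu_i(k)\le2$ always. Finally, let $E$ consist of the states with a start mark and a signalling control state. □

**Lemma 2.12.** *From a convolution automaton one can compute a covariance system with the following properties. Let $k_m\le\infty$ be the position of the $m$-th visit of $\sigma$ to $E$.*

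1. *If all $k_m$ are finite, then every solution has $z=0$.*
2. *For every $m\ge1$ there is a $k_m$-model with $\|z\|\le\Gamma$, $\|v\|=1$ and $\|Uz-z\|\ge m^{-1/2}$.*

**Proof:** Put $\lambda:=1/(4(R+1)|Q|)$. The variables are $\xi,\zeta,\eta,\eta',u$ and $x_s,y_s$ for $s\in Q$. For $A\subseteq Q$ write $x_A:=\sum_{s\in A}x_s$, and define $y_A$ likewise. Abbreviate
$$o(k):=\lambda\langle U^k\xi,U\zeta\rangle,\qquad n_i^0(k):=\langle U^ky_{B_i},x_{A_i}\rangle,\qquad n_i^1(k):=o(k)-n_i^0(k).$$
The constraints are as follows. Those which mention $k$ are imposed for all $k\in\mathbb Z$.

- (a) $\zeta=\lambda U(\xi+\zeta)$, $\ \langle U^k\xi,\xi\rangle\ge0$, $\ \langle\xi,\zeta\rangle\le0$, and the same with $(\eta,\eta')$ in place of $(\xi,\zeta)$.
- (b) $x_Q=\zeta$, $\ \langle U^k\xi,x_s\rangle\ge0$, $\ \langle x_s,x_s-\zeta\rangle\le0$, $\ \langle U\xi,\zeta-x_{s_1}\rangle\le0$.
- (c) $\langle U^ky_s,\xi\rangle=\langle U^k\xi,x_s\rangle$ and $\|y_s\|^2\le\|x_s\|^2$.
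- (d) For all $s\in Q$ and $\beta\in\{0,1\}^{I(s)}$,
$$\langle U^k\xi,x_{\tau(s,\beta)}\rangle\ge o(k)-(R+1)\big(o(k)-\lambda\langle U^k\xi,Ux_s\rangle\big)-\sum_{i\in I(s)}n_i^{\beta_i}(k).$$
- (e) $\langle U^ky_Q,x_E\rangle\le\langle U^k\eta,\eta'\rangle$ and $\|u\|^2\le\|\xi\|^2$.
- (f) The constraint of type (III) with $p=\eta+u$ and $q=\eta$.

*Proof of 1.* Consider a solution. By (a), $\zeta=\sum_{k\ge1}\lambda^kU^k\xi$. The sign conditions in (a) then force $\xi$ to be white. The same holds for $\eta'$ and $\eta$.

Suppose that $a:=\|\xi\|^2>0$, and put $X_s(k):=\langle U^k\xi,x_s\rangle/(a\lambda^k)$. By (b), the numbers $X_s(k)$ vanish for $k\le0$ and form a probability vector on $Q$ for each $k\ge1$. Moreover $X_{s_1}(1)=1$. By (c),
$$x_s=\sum_{k\ge1}\lambda^kX_s(k)U^k\xi+x_s^\perp,\qquad y_s=\sum_{k\ge1}\lambda^kX_s(k)U^{-k}\xi+y_s^\perp,$$
where the remainders are orthogonal to all $U^k\xi$ and $\|y_s^\perp\|\le\|x_s^\perp\|$.

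We measure the deviation from the true run by
$$e(k):=1-X_{\sigma(k)}(k),\qquad \Delta:=\sum_{k\ge1}\lambda^{2k}e(k)<\infty.$$
The third condition in (b) gives
$$\sum_s\|x_s^\perp\|^2\le a\sum_k\lambda^{2k}\sum_sX_s(k)\big(1-X_s(k)\big)\le2a\Delta .$$
With $X_A:=\sum_{s\in A}X_s$ we have
$$\langle U^ky_B,x_A\rangle=a\lambda^k\sum_{l=1}^{k-1}X_A(l)X_B(k-l)+\langle U^ky_B^\perp,x_A^\perp\rangle .\tag{4}$$
The last term has modulus at most $2|Q|a\Delta$, and $X_A(l)$ differs from the indicator of $\sigma(l)\in A$ by at most $e(l)$. Hence
$$\Big|\frac{n_i^0(k)}{a\lambda^k}-\nu_i(k)\Big|\le2\sum_{l<k}e(l)+2|Q|\Delta\lambda^{-k}.$$

For $k\ge2$ we have $o(k)=a\lambda^k$. Apply (d) with $s=\sigma(k-1)$ and $\beta_i=\nu_i(k)$. This yields
$$e(k)\le(3R+1)\sum_{l<k}e(l)+2R|Q|\Delta\lambda^{-k}.$$
Multiply by $\lambda^{2k}$ and sum over $k\ge2$. As $e(1)=0$,
$$\Delta\le\Big(\frac{(3R+1)\lambda^2}{1-\lambda^2}+\frac{2R|Q|\lambda^2}{1-\lambda}\Big)\Delta\le\frac\Delta2 .$$
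So $\Delta=0$. Now (4) and (e) give
$$a\cdot\#\{l<k:\sigma(l)\in E\}\le\|\eta\|^2\quad\text{for all }k\ge1.\tag{5}$$
This is impossible when $E$ is visited infinitely often.

Thus $\xi=0$, and so $\zeta$, $x_s$, $y_s$ and $u$ vanish. By (f), $\|\eta\|^2\le\langle\eta,v\rangle$. But $\eta$ is white and $\langle U^k\eta,v\rangle=\langle\eta,v\rangle$ for all $k$. The Bessel inequality gives $\langle\eta,v\rangle=0$. Hence $\eta=\eta'=0$.

*Proof of 2.* Work in $\ell^2(\mathbb Z)\oplus\ell^2(\mathbb Z)\oplus\mathbb R$. Take $\xi$ white in the first summand with $a=\|\xi\|^2=1/m^2$, and $\eta$ white in the second with $\|\eta\|^2=1/m$. In the third summand take $u=1/m$ and $v=1$. Define $\zeta$ and $\eta'$ by (a), and put
$$x_s:=\sum_{\sigma(k)=s}\lambda^kU^k\xi,\qquad y_s:=\sum_{\sigma(k)=s}\lambda^kU^{-k}\xi .$$
Then (a), (b), (c) and (f) hold. The first condition in (e) is trivial for $k\le0$, and for $1\le k\le k_m$ it is (5), which holds there. The second is an equality.

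The right side of (d) vanishes for $k\le1$. For $k\ge2$ divide it by $a\lambda^k$.

- If $\sigma(k-1)\ne s$, the result is at most $1-(R+1)+R=0$, because all $\nu_i(k)\le2$.
- If $\sigma(k-1)=s$, the result is $1$ minus the number of $i\in I(s)$ with $\beta_i\ne\nu_i(k)$. This is positive only when $\sigma(k)=\tau(s,\beta)$, and then both sides equal $1$.

So (d) holds. Finally, $\|z\|\le\Gamma$ and $\|U\eta-\eta\|=\sqrt{2/m}$. □

**Theorem 2.13.** *From a machine and a rational $\varepsilon_0>0$ one can compute a rational $(1+\varepsilon_0)$-Lipschitz scheme $T$ with $\|TZ\|\le\|Z\|$, calling each set at most three times, such that the following hold.*

1. *Suppose that the machine signals infinitely often, for the $m$-th time after $j_m$ steps. Then $T^nZ\to0$ in every instance, and $T$ has a computable rate of asymptotic regularity. Every rate $\varphi$ of asymptotic regularity satisfies*
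$$\varphi(1/m,1,1)>2^{j_m}\quad\text{for all sufficiently large }m.$$
2. *If the machine signals only finitely often, then $T$ is not asymptotically regular.*

**Proof:** Apply Lemmas 2.11, 2.12 and 2.8 in turn.

1. Fix $\varepsilon,b,K$. Suppose that for every $n$ some $(b,K)$-instance has $\|Z_n\|>\varepsilon$. By Lemma 2.8(2) there are $\delta$-solutions with $\delta\to0$, with $z$ and $v$ bounded, and with $\|z\|$ bounded away from $0$. Their Hilbert space ultraproduct is a solution with $z\ne0$, contrary to Lemma 2.12(1). So for some $n$ all $(b,K)$-instances have $\|Z_n\|\le\varepsilon$. By monotonicity of the norm, $\|Z_{l+1}-Z_l\|\le2\varepsilon$ for all $l\ge n$.

For rational $\varepsilon,b,K$ such an $n$ can be found by search. A run of length $n$ involves only finitely many pairs $(x,p)$ for each set. These pairs come from a closed convex set containing a given point $c$ iff $\langle x-p,p'-p\rangle\le0$ whenever $p'$ is $c$ or one of the values: take the convex hull. The property required of $n$ is therefore a first-order statement about a finite Gram matrix, and it is decidable by Tarski's theorem.

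By Lemmas 2.12(2) and 2.8(3) and scaling, there is a $(1,1)$-instance with
$$\|Z_{n+1}-Z_n\|\ge\frac{1}{\Gamma\sqrt m}\quad\text{at }n=k_m=2^{j_m+2}.$$
This exceeds $1/m$ for large $m$.

2. For large $m$ we have $k_m=\infty$. The $\infty$-model of Lemma 2.12(2) gives an orbit whose displacements stay at least $m^{-1/2}$. □

**Corollary 2.14.** *Let $\varepsilon_0>0$.*

1. *For every computable $f:\mathbb N\to\mathbb N$ there is a rational, $(1+\varepsilon_0)$-Lipschitz, norm-nonincreasing scheme with a computable rate of asymptotic regularity, all of whose rates satisfy $\varphi(1/m,1,1)>f(m)$ for large $m$. In particular, such a scheme need not have a primitive recursive rate.*
2. *Every $\Pi^0_2$ sentence of arithmetic is equivalent to the asymptotic regularity of a rational, $(1+\varepsilon_0)$-Lipschitz, norm-nonincreasing scheme, which can be computed from the sentence.*

**Proof:** We may assume that $\varepsilon_0$ is rational. For 1, use a machine which computes $f(m)$ for $m=1,2,\dots$ in turn and counts up to this value before its $m$-th signal. Taking for $f$ the Ackermann function gives the last assertion. For 2, given $\forall m\,\exists l\,D(m,l)$ with $D$ decidable, use a machine which searches for a witness for each $m$ in turn and signals whenever it finds one. □

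**Remark 2.15.** The constraints of type (II) are essential in our proof of Theorem 2.13, and they are the reason why its schemes are not guaranteed to be nonexpansive. We do not know whether an asymptotically regular nonexpansive scheme can be much slower than the one in Theorem 2.9. In particular, it remains open whether every such scheme has a rate of the form $\exp(\mathrm{poly}((b+K)/\varepsilon))$.
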